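\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Policy Evaluation with Standard Deviation Risk Criteria\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference methods for the variance of the cumulative reward rely on least squares projections. Their estimate can be negative, and its square root can converge as slowly as $N^{-1/4}$ in the number $N$ of trajectories, even with exact features. We give LSTD($\lambda$) and TD($\lambda$) algorithms for the standard deviation with linear function approximation. They converge to a limit that is positive wherever the variance is positive, and whose error is linear in the error of the features. Their statistical error is of order $N^{-1/2}$, with no lower bound assumed on the variance. For $\lambda$ near one, the LSTD rate is minimax optimal in the sample size, the dimension and the horizon.
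\end{abstract}

\section{Introduction}

A risk averse decision maker judges a policy in a Markov Decision Process (MDP) by both the mean $J$ and the variance $V$ of its cumulative reward. Common criteria, such as $J-c\sqrt V$ and the Sharpe Ratio $J/\sqrt V$, depend on $V$ through the \emph{standard deviation} $\sigma=\sqrt V$.

Tamar, Di Castro and Mannor (2013; 2016) made these quantities accessible to Temporal Difference (TD) methods. Starting from the equations of Sobel (1982), they approximate $J$ and the second moment $M$ linearly, prove that LSTD and TD(0) converge to the fixed point of a projected contraction, and set $V=M-J^2$. They bound the error of $(J,M)$ in an implicitly defined norm, and impose positivity of the variance by separate constraints. Sherstan et al.\ (2018) learn $V$ directly, with the squared TD error as a reward. In the discounted case, finite sample bounds are now known for the weights of $(J,M)$ (Sangadi et al., 2024) and for linear distributional TD in the 1-Wasserstein distance (Peng et al., 2025). An error of $\eps$ in any of these senses guarantees only an error of order $\sqrt\eps$ in $\sigma$. We show that for the second moment and direct methods this loss does occur.

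In this work we remove the loss. The key observation concerns the update direction
\[
d=\frac{\delta^2+\sigma(y)^2-\sigma(x)^2}{2\sigma(x)},
\]
where $\delta$ is the TD error of a transition from $x$ to $y$. Morimura et al.\ (2010) proposed this rule for lookup tables and left its convergence open. Although it is nonlinear and singular, we find that with linear features the pair $(\delta,d)$ satisfies the same telescoping inequality as ordinary TD, along every trajectory. This yields a unique fixed point with built-in positivity and an explicit error bound for $\sigma$ (Theorem~\ref{th:fixed}). It also yields convergent algorithms that need order $\eps^{-2}$ trajectories for accuracy $\eps$, in place of $\eps^{-4}$ (Theorems~\ref{th:lstd} and~\ref{th:td}). Up to logarithms, the same rate can be reached with the second moment features of Tamar et al.\ (Theorem~\ref{th:moment}).

Our projection minimizes a log loss. That such losses improve on least squares for small targets was shown by Foster and Krishnamurthy (2021) for bandits. Ayoub et al.\ (2024) extended this to fitted Q-iteration, using a Hellinger contraction and assuming that the function class is closed under the Bellman operator. Van der Laan and Kallus (2026) use Kullback--Leibler projections to estimate occupancy ratios without such closure. We assume neither closure nor that the features are exact.

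Section~\ref{sec:frame} fixes the setting and Section~\ref{sec:approx} studies the projected equation. Section~\ref{sec:alg} turns it into algorithms. Section~\ref{sec:moment} treats second moment features, Section~\ref{sec:ex} gives lower bounds, and Section~\ref{sec:conc} lists what remains open.

\section{Framework and Background}\label{sec:frame}

We work in the episodic setting of Tamar et al.\ (2013). A fixed policy induces a Markov chain $x_0,x_1,\dots$ on a finite set $X$ and a terminal state $x^*$, with $x_0\sim\zeta_0$ and reward $r:X\to\R$. Every function on $X$ is extended by zero at $x^*$. Let $\tau$ be the hitting time of $x^*$, let $B=\sum_{t<\tau}r(x_t)$, and write $\E_x$ for expectation given $x_0=x$. Define
\[
J(x)=\E_xB,\quad M(x)=\E_xB^2,\quad V=M-J^2,\quad \sigma=\sqrt V,\quad D=\max_x\sqrt{M(x)}.
\]
Fix $\lambda\in[0,1]$, with $0^0=1$, and put
\[
q(x)=\sum_{t\ge0}P(x_t=x),\qquad q^\lambda(x)=\sum_{t\ge0}\lambda^tP(x_t=x),\qquad \|f\|_q^2=\sum_{x\in X}q(x)|f(x)|^2 .
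\]
Here $f$ may be vector valued, and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{as:chain}
The policy is proper, that is, $x^*$ is reachable from every state. Moreover $q^\lambda(x)>0$ for all $x\in X$.
\end{assumption}

Properness gives $\tau$ a geometric tail. For $\lambda>0$ the second condition says that every state can be visited. For $\lambda=0$ it says that $\zeta_0>0$. Let
\[
\kappa=\max_x\frac{q(x)}{q^\lambda(x)},\qquad \beta=\sqrt{1-1/\kappa}.
\]
Thus $\kappa=1$ if $\lambda=1$, and $\kappa\le e$ if $\tau\le H$ and $\lambda\ge1-1/H$.

To handle all $\lambda$ at once, draw an independent lookahead $L\in\{1,2,\dots,\infty\}$ with $P(L>i)=\lambda^i$. The \emph{multistep transition} at time $t$ is the triple $(x,\rho,y)$, where $x=x_t$, $y=x_{\min(t+L,\tau)}$, and $\rho=\sum_{t\le i<\min(t+L,\tau)}r(x_i)$. Under $\E_x$ these symbols refer to $t=0$.

For a function $F(x,\rho,y)$ and a trajectory, let $\av F_1$ be the sum over $t<\tau$ of $F$, averaged over $L$. Let $\av F_N$ be the mean of this quantity over $N$ independent trajectories. By the Markov property, its expectation is $\av F=\sum_xq(x)\E_xF$.

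The transitions that end at a time $t<\tau$ have total weight $P(L\le t)=1-\lambda^t$. Therefore
\begin{equation}\label{eq:tele}
\av{f(x)-f(y)}_1=\sum_{t<\tau}\lambda^tf(x_t),\qquad\text{and}\qquad \av{f(y)}\le\beta^2\av{f(x)}\ \text{ for } f\ge0 .
\end{equation}

\section{Approximation of the Standard Deviation of the Reward To Go}\label{sec:approx}

For a pair of functions $z=(j,s)$, define
\[
\delta_j=\rho+j(y)-j(x),\qquad a_z=(\delta_j,s(y))\in\R^2,
\]
\[
T_Jj(x)=\E_x[\rho+j(y)],\qquad T_\sigma z(x)=\big(\E_x|a_z|^2\big)^{1/2}.
\]
Write $z^*=(J,\sigma)$ and $a^*=a_{z^*}$. Given $(\rho,y)$, the remaining reward $B-\rho$ has mean $J(y)$ and variance $V(y)$. Hence
\begin{equation}\label{eq:bellman}
|a^*|^2=\E_x\big[(B-J(x))^2\mid\rho,y\big],\qquad J=T_JJ,\qquad \sigma=T_\sigma z^* .
\end{equation}

We approximate $J$ by $\phi_J(x)^Tw_J$ and $\sigma$ by $\phi_\sigma(x)^Tw_\sigma$. Denote the two function spaces by $S_J$ and $S_\sigma$. Let $S=S_J\times S_\sigma$ and $l=\dim S$.

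\begin{assumption}\label{as:feat}
Each of the two feature sets is linearly independent, and $S_\sigma$ contains a function that is positive on $X$.
\end{assumption}

Both assumptions are in force from now on. Let $J^\circ$ be the element of $S_J$ nearest to $J$, and $\sigma^\circ$ the nonnegative element of $S_\sigma$ nearest to $\sigma$. Put
\[
\eps_J=\|J^\circ-J\|_q,\qquad \eps_\sigma=\|\sigma^\circ-\sigma\|_q,\qquad \eps^2=\eps_J^2+\eps_\sigma^2 .
\]

\subsection{A Projection onto Nonnegative Functions}

For $Y\ge0$ let $\ell_Y(s)=s^2/2-Y\log s$ when $s>0$. Set $\ell_0(0)=0$, and $\ell_Y(s)=\infty$ in all remaining cases. This function is lower semicontinuous, strictly convex and coercive. Its subdifferential is $-2\D(s,Y)$, where $\D(s,Y)$ is empty for $s<0$ and
\[
\D(s,Y)=\{d\in\R:\ s(s+2d)=Y,\ \ s+2d\ge0\}\qquad\text{for } s\ge0 .
\]
For $s>0$ the only element is $(Y-s^2)/(2s)$. The set $\D(0,Y)$ is nonempty only when $Y=0$.

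The next inequality is a discrete form of the Picone type argument of Brezis and Oswald (1986).

\begin{lemma}\label{lem:scalar}
If $d\in\D(s,Y)$ and $d'\in\D(s',Y')$, then
\[
(s-s')^2+2(s-s')(d-d')\le\big(\sqrt Y-\sqrt{Y'}\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $p=s+2d$ and $p'=s'+2d'$, which are nonnegative. The left side equals $(s-s')(p-p')=Y+Y'-sp'-s'p$, and $sp'+s'p\ge2\sqrt{YY'}$.
\end{proof}

\begin{definition}
For $m:X\to[0,\infty)$, let $\Pi_+m$ be the minimizer of $\sum_xq(x)\,\ell_{m(x)^2}(s(x))$ over $s\in S_\sigma$.
\end{definition}

The minimizer exists, is unique, and is nonnegative. Every summand is finite and continuous at the positive function of Assumption~\ref{as:feat}, so subdifferentials add (Rockafellar, 1970, Theorems 23.8 and 23.9). Thus $s\in S_\sigma$ equals $\Pi_+m$ if and only if
\begin{equation}\label{eq:opt}
\sum_xq(x)\phi_\sigma(x)d(x)=0\quad\text{for some } d(x)\in\D(s(x),m(x)^2).
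\end{equation}

\begin{lemma}\label{lem:proj}
The map $\Pi_+$ fixes every nonnegative element of $S_\sigma$, and $\|\Pi_+m-\Pi_+m'\|_q\le\|m-m'\|_q$.
\end{lemma}
\begin{proof}
For the first claim take $d=0$ in \eqref{eq:opt}. For the second, sum Lemma~\ref{lem:scalar} over $x$ with weights $q$. The cross term vanishes by \eqref{eq:opt}.
\end{proof}

\subsection{A Projected Fixed Point Equation for $J$ and $\sigma$}

Let $\Pi_J$ be the orthogonal projection onto $S_J$ in $\|\cdot\|_q$. Our approximation $\tilde z=(\tilde J,\tilde\sigma)$ is defined by
\begin{equation}\label{eq:fixed}
\tilde J=\Pi_JT_J\tilde J,\qquad \tilde\sigma=\Pi_+T_\sigma\tilde z .
\end{equation}
The first equation is that of TD($\lambda$), and the bound on $\tilde J$ below is classical (Tsitsiklis and Van Roy, 1997; Bertsekas, 2012).

\begin{theorem}\label{th:fixed}
Equation \eqref{eq:fixed} has a unique solution. It satisfies $\tilde\sigma\ge0$, with $\tilde\sigma(x)>0$ whenever $V(x)>0$, and
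\[
\|\tilde J-J\|_q\le\sqrt\kappa\,\eps_J,\qquad \|\tilde\sigma-\sigma\|_q\le2\sqrt\kappa\,\eps_J+4\kappa\,\eps_\sigma .
\]
\end{theorem}

\begin{proof}
By Jensen's inequality and \eqref{eq:tele}, $\Pi_JT_J$ is a $\beta$-contraction, which determines $\tilde J$. The reverse triangle inequality gives
\begin{equation}\label{eq:lip}
\|T_\sigma z-T_\sigma z'\|_q^2\le\av{|a_z-a_{z'}|^2}.
\end{equation}
With Lemma~\ref{lem:proj} and \eqref{eq:tele}, this shows that $s\mapsto\Pi_+T_\sigma(\tilde J,s)$ is a $\beta$-contraction of $S_\sigma$, which determines $\tilde\sigma$.

Suppose $\tilde\sigma(x)=0$. Then \eqref{eq:opt} forces $a_{\tilde z}=0$ almost surely from $x$. That is, $\rho=\tilde J(x)-\tilde J(y)$ and $\tilde\sigma(y)=0$. Repeating this from $y$ until termination gives $B=\tilde J(x)$ almost surely, so $V(x)=0$.

Let $f=\tilde J-J$ and $E=\av{(f(x)-f(y))^2}$. Subtracting the equations for $\tilde J$ and $J$ gives $\av{g(x)(f(x)-f(y))}=0$ for all $g\in S_J$. Using this with $g=\tilde J-J^\circ$,
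\[
E=2\av{f(x)(f(x)-f(y))}-\av{f(x)^2-f(y)^2}\le2\eps_J\sqrt E-\|f\|_q^2/\kappa .
\]
It follows that $\|f\|_q^2\le\kappa\eps_J^2$ and $E\le4\eps_J^2$.

Finally let $t=\|\tilde\sigma-\sigma\|_q$. Lemma~\ref{lem:proj}, \eqref{eq:bellman} and \eqref{eq:lip} give
\[
t\le\eps_\sigma+\|T_\sigma\tilde z-\sigma^\circ\|_q\le2\eps_\sigma+\sqrt{4\eps_J^2+\beta^2t^2}.
\]
The square root is a $\beta$-Lipschitz function of $t$ with fixed point $t_0=2\sqrt\kappa\,\eps_J$. If $t>t_0$, then $t-t_0\le2\eps_\sigma/(1-\beta)\le4\kappa\eps_\sigma$.
\end{proof}

The constants do not depend on the rewards, on the features, or on how small $V$ is.

\section{Simulation Based Estimation Algorithms}\label{sec:alg}

Given a trajectory and $z=(j,s)$, let $\delta_t$ and $Y_t$ be the averages over $L$ of $\delta_j$ and $|a_z|^2$ at time $t$. One backward pass computes them. With $\delta_\tau=Y_\tau=0$ and $\delta^0_t=r(x_t)+j(x_{t+1})-j(x_t)$,
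\[
\delta_t=\delta_t^0+\lambda\delta_{t+1},\qquad
Y_t=(\delta^0_t)^2+2\lambda\delta_t^0\delta_{t+1}+(1-\lambda)s(x_{t+1})^2+\lambda Y_{t+1}.
\]

Both algorithms are analyzed through the following lemma, which bounds the nonlinear update by a quadratic function of the error. Call $(z',a',d')$ a \emph{reference} if $z'=(j',s')\in S$, and $a'\in\R^2$ and $d'\in\R$ are functions of the transition such that $d'\in\D(s'(x),|a'|^2)$ almost surely. For $u=(g,h)\in S$ put
\[
\chi=a_{z'}-a',\qquad \Delta_u=(g(y)-g(x),\,h(y)),\qquad G_u=g(x)\delta_{j'}+h(x)d'+\chi^T\Delta_u .
\]
Note that $G_u$ is linear in $u$.

\begin{lemma}\label{lem:path}
Fix a reference, a trajectory, $z=(j,s)\in S$ and $\eta\ge0$. Let $u=(g,h)=z-z'$. If $d_t\in\D(s(x_t)+\eta d_t,Y_t)$ for all $t<\tau$, then
\[
\sum_{t<\tau}\big[2g(x_t)\delta_t+2h(x_t)d_t+\eta d_t^2\big]
\le\av{|u(y)|^2-|u(x)|^2+2G_u+|\chi|^2+\eta(d'-h(x))^2}_1 .
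\]
\end{lemma}

\begin{proof}
Let $d_t'$ and $Y_t'$ be the averages over $L$ of $d'$ and $|a'|^2$. The conditions defining $\D$ are affine in $(d,Y)$, so $d'_t\in\D(s'(x_t),Y'_t)$. Write $h_t=h(x_t)$ and $W_t=(\sqrt{Y_t}-\sqrt{Y_t'})^2$. Lemma~\ref{lem:scalar} gives
\[
(h_t+\eta d_t)^2+2(h_t+\eta d_t)(d_t-d'_t)\le W_t .
\]
Expand, drop $\eta^2d_t^2$, and use $2d_t(d'_t-h_t)-d_t^2\le(d'_t-h_t)^2$. This yields
\[
2h_td_t+\eta d_t^2\le W_t-h_t^2+2h_td'_t+\eta(d'_t-h_t)^2 .
\]
By the reverse triangle inequality, $W_t$ is at most the average over $L$ of $|a_z-a'|^2=|\Delta_u+\chi|^2$. By Jensen's inequality, $(d_t'-h_t)^2$ is at most the average of $(d'-h(x))^2$.

Now add $2g(x_t)\delta_t$ and substitute $\delta_j=\delta_{j'}+g(y)-g(x)$. The claim follows from the identity
\[
2g(x)(g(y)-g(x))+|\Delta_u|^2-h(x)^2=|u(y)|^2-|u(x)|^2 .\qedhere
\]
\end{proof}

The last identity explains why the method works. The value update dissipates the Dirichlet term $(g(y)-g(x))^2$ (cf.\ Ollivier, 2018), and the error in the value feeds exactly this term into the update of $\sigma$.

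\subsection{A Least Squares TD Algorithm}

From $N$ trajectories, define $\hat z=(\hat J,\hat\sigma)\in S$ by
\begin{equation}\label{eq:lstd}
\sum\phi_J(x_t)\delta_t=0,\qquad \sum\phi_\sigma(x_t)d_t=0,\qquad d_t\in\D(\hat\sigma(x_t),Y_t).
\end{equation}
The sums run over all visits, and $\delta_t,Y_t$ are evaluated at $\hat z$. So $\hat J$ is the usual LSTD($\lambda$) estimate (Boyan, 2002). To compute $\hat\sigma$, repeat the convex minimization
\begin{equation}\label{eq:iter}
s\leftarrow\arg\min_{f\in S_\sigma}\sum\ell_{Y_t}(f(x_t)),\qquad Y_t\text{ evaluated at }(\hat J,s).
\end{equation}
The estimate $\hat\sigma$ is nonnegative at visited states. Elsewhere one may take its positive part, which can only reduce the error.

Let $K=\max\{|u(x)|^2:x\in X,\ u\in S,\ \|u\|_q\le1\}$. Let $\G$ be the event that
\[
\av{|u(x)|^2-|u(y)|^2}_N\ge\frac{\|u\|_q^2}{2\kappa}\quad\text{and}\quad\av{|u(x)|^2}_N\le2\|u\|_q^2\qquad\text{for all }u\in S .
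\]

\begin{theorem}\label{th:lstd}
On $\G$, equation \eqref{eq:lstd} has a unique solution $\hat z$, and \eqref{eq:iter} converges to $\hat\sigma$ geometrically. Furthermore:
\begin{enumerate}
\item[(a)] With probability 1, $\G$ holds for all large $N$, and $\hat z\to\tilde z$.
\item[(b)] Let $0<\alpha\le1/2$ and $H\ge1$ satisfy $N\,\E[\tau1_{\tau>H}]\le\alpha H$ and $N\ge24\kappa KH\log(2l/\alpha)$. Then $P(\G)\ge1-2\alpha$ and
\[
\E\big[\|\hat z-z^*\|_q1_\G\big]\le51\,\kappa\,\eps+136\,\kappa D\sqrt{\frac{Hl}{N}} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lstd}. The tail condition on $H$ holds for any bound on the episode length. For a general proper policy it holds with $H=O(\max_x\E_x\tau\cdot\log(N/\alpha))$. The feature constant $K$ enters only the sample size threshold. The error in the criterion $J-c\sigma$ is at most $\sqrt{1+c^2}\,\|\hat z-z^*\|_q$.

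\subsection{An Online TD($\lambda$) Algorithm}

We remove the singularity of $d$ by an implicit step, a device used for ordinary TD by Tamar, Toulis, Mannor and Airoldi (2014). For $\eta>0$ and $s\in\R$ define
\[
d_\eta(s,Y)=\frac{s_+-s}{\eta},\qquad s_+=\frac{s+\sqrt{s^2+\eta(2+\eta)Y}}{2+\eta}.
\]
Here $s_+\ge0$ solves $(2+\eta)s_+^2-2ss_+=\eta Y$, and $s_+=0$ implies $s\le0$. Hence $d_\eta\in\D(s+\eta d_\eta,Y)$.

Scale the features so that $|\phi_J|,|\phi_\sigma|\le1$. Let $w_k=(w_{J;k},w_{\sigma;k})$ represent $z_k=(j_k,s_k)$, and let $\xi_k>0$ be step sizes. After trajectory $k$, of length $\tau$, evaluate $\delta_t$ and $Y_t$ at $z_k$ and update
\begin{equation}\label{eq:td}
\begin{split}
w_{J;k+1}&=w_{J;k}+\xi_k\sum_{t<\tau}\phi_J(x_t)\,\delta_t,\\
w_{\sigma;k+1}&=w_{\sigma;k}+\xi_k\sum_{t<\tau}\phi_\sigma(x_t)\,d_{\xi_k\tau}(s_k(x_t),Y_t).
\end{split}
\end{equation}
The cost is $O(l)$ per transition, and the weights are never projected or clipped. Let $\mu>0$ be a lower bound on the eigenvalues of $\sum_xq(x)\phi(x)\phi(x)^T$ for both feature sets, and let $w^\circ$ represent $(J^\circ,\sigma^\circ)$. From here on, $C$ denotes universal constants.

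\begin{theorem}\label{th:td}
Let $w_0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\sum\xi_k=\infty$ and $\sum\xi_k^2<\infty$, then $z_k\to\tilde z$ with probability 1.
\item[(b)] Suppose $\tau\le H$. Let $k_0=256\kappa^2H/\mu$ and $\xi_k=8\kappa/(\mu(k+k_0))$. The average $\bar z$ of $z_0,\dots,z_{N-1}$, with weights proportional to $k+k_0-1$, satisfies
\[
\E\|\bar z-z^*\|_q^2\le C\Big(\kappa^2\eps^2+\frac{\kappa^2H^2D^2}{\mu N}+\frac{\mu k_0^2|w_0-w^\circ|^2}{N^2}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:td}. For well conditioned features, with $\mu$ of order $H/l$, the leading statistical term agrees with Theorem~\ref{th:lstd}.

\section{Positive Variance with Second Moment Features}\label{sec:moment}

So far the features have described $\sigma$. We now obtain the same rate, up to logarithms, when they describe $M$ or $V$. Assumption~\ref{as:feat} is not needed for the next theorem.

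Suppose $|r|\le1$, $\tau\le H$ and $N\ge2$. Let $\hat J$ be any function with $|\hat J|\le H$, and let $S_V$ be an $l_V$-dimensional space of functions on $X$ that contains the constants. Both must be chosen independently of the $N$ trajectories. Put $\omega=H^2/N$ and
\[
\V=\{v\in S_V:\ \omega\le v\le5H^2\text{ on }X\}.
\]
Starting from any $v_0\in\V$, solve the convex problems
\[
v_{i+1}\in\arg\min_{v\in\V}\av{v(x)-\big(\delta_{\hat J}^2+\omega+v_i(y)\big)\log v(x)}_N .
\]

\begin{theorem}\label{th:moment}
With probability at least $1-\alpha$, for all $i\ge2\kappa\log N$,
\[
\|\sqrt{v_i}-\sigma\|_q^2\le C\kappa\log N\Big(\min_{v\in\V}\|\sqrt v-\sigma\|_q^2+\|\hat J-J\|_q^2+\frac{\kappa H^3(l_V\log N+\log(1/\alpha))}{N}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:moment}. Given the $l_J$ features $\phi_J$ and $l_M$ features $\phi_M$ of Tamar et al.\ (2013), choose
\[
S_V=\mathrm{span}\{\phi_M,\ \hat J\phi_J,\ \hat J^2,\ 1\},\qquad l_V\le l_M+l_J+2 .
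\]
This space contains all of their candidates $\phi_M^Tw-\hat J^2$.

If those features represent $J$ and $M$ exactly, then $\V$ contains
\[
M-2\hat JJ+\hat J^2+\omega=V+(\hat J-J)^2+\omega .
\]
The minimum in the theorem is then at most $\|\hat J-J\|_q^2+H^3/N$. Let $\hat J$ be the LSTD estimate from $N$ other trajectories, clipped to $[-H,H]$. Its error is of order $\kappa\sqrt{H^3l_J/N}$ by the last paragraph of Appendix~\ref{app:lstd}. With constant probability, the error in $\sigma$ is therefore of order $\sqrt{\kappa^3H^3(l_J+l_M)/N}$, up to logarithms.

\section{Examples}\label{sec:ex}

Our first example shows that no sharper analysis of the least squares projection could give these results.

Let $X=\{1,2,3,+,-\}$ with $\zeta_0$ uniform. The states $\pm$ give reward $\pm1$ and terminate. State $i\in\{1,2,3\}$ gives reward $0$, moves to each of $\pm$ with probability $p_i/2$, and otherwise terminates. Take $(p_1,p_2,p_3)=(\frac12+\gamma,\frac12,0)$ with $0\le\gamma\le\frac14$, so that $V(i)=p_i$. Let $S_J$ be spanned by $J$. Use the space $\{f:f(3)=f(1)-f(2)\}$ for each of $M$, $V$ and $\sigma$. Then $\kappa\le2$, $\eps_J=0$, and all three functions lie within $\gamma$ of this space.

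Once every state has been visited, the LSTD($\lambda$) method of Tamar et al.\ returns $\hat J=J$ and $\hat M(\pm)=1$, for every $\lambda$. Its remaining equations are the least squares regression of $1_{x_1\in\{+,-\}}$ on $x_0\in\{1,2,3\}$. LSTD($\lambda$) with squared TD errors as rewards leads to the same regression. With $N_i$ starts at $i$ and empirical frequencies $\hat p_i$, both methods give
\[
\hat V(3)=(\hat p_1-\hat p_2)\,\frac{N_3^{-1}}{N_1^{-1}+N_2^{-1}+N_3^{-1}} .
\]
For $\gamma>0$ their limiting error in $\sigma(3)$ is $\sqrt{\gamma/3}$, while Theorem~\ref{th:fixed} gives $O(\gamma)$.

For $\gamma=0$ all features are exact, and $\sqrt N\,\hat V(3)$ tends to a nondegenerate centered normal law. So about half of the time $\hat V(3)$ is negative, and otherwise $\hat V(3)^{1/2}$ is of order $N^{-1/4}$. Positivity constraints do not help in the second case, because they are already satisfied. Theorem~\ref{th:lstd} gives order $N^{-1/2}$.

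Our second example shows that the statistical term in Theorem~\ref{th:lstd} is optimal when $\kappa$ is bounded. Since $\lambda$ is chosen by the user, this can always be arranged.

\begin{proposition}\label{prop:lower}
Let $H$ be even and $N\ge n\ge1$. There is a family of chains with $\tau\le H$, $|r|\le1$ and $D=H/2$, and common features with $l=n+2$, $\eps=0$ and $KH\le16n$, such that every estimator $\hat\sigma$ based on $N$ trajectories satisfies, on some chain of the family,
\[
P\Big(\|\hat\sigma-\sigma\|_q\ge\tfrac1{91}D\sqrt{Hn/N}\Big)\ge\tfrac14 .
\]
In this family $M$ also lies in a fixed space of dimension $n+1$.
\end{proposition}

\begin{proof}
Let $m=H/2$. A trajectory picks one of $n$ lanes uniformly and traverses its $m$ states, which have reward $0$. From lane $i$ it enters each of two corridors with probability $p_i/2$, and otherwise terminates. Each corridor has $m$ states and then terminates. The rewards are $+1$ in one corridor and $-1$ in the other. Let $p_i\in\{\frac12\pm\gamma\}$ with $\gamma=\sqrt{n/N}/8$.

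The function $J$ does not depend on $p$, and we let it span $S_J$. We have $\sigma=m\sqrt{p_i}$ on lane $i$ and $\sigma=0$ on the corridors. Let $S_\sigma$ be spanned by the lane indicators and the indicator of the union of the corridors. Since $\|J\|_q^2\ge m^3/8$, we get $K\le\max(n,8)/m$. The function $M$ is spanned by the lane indicators and $J^2$.

We now use Assouad's argument. Changing one $p_i$ changes the law of the data by a Kullback--Leibler divergence of at most $(N/n)\,4\gamma^2/(\frac14-\gamma^2)\le18/64$. By Pinsker's inequality, the total variation distance is at most $3/8$. Under the uniform prior, any guess of $p$ thus has at least $5n/16$ wrong coordinates in expectation. Hence it has at least $n/16$ wrong coordinates with probability at least $1/4$.

Guess $p_i$ by rounding the average of $\hat\sigma$ over lane $i$ to the nearer possible value of $\sigma$. The two values differ by at least $m\gamma$, so a wrong guess contributes at least $(m/n)(m\gamma/2)^2$ to $\|\hat\sigma-\sigma\|_q^2$. With $n/16$ wrong guesses, $\|\hat\sigma-\sigma\|_q\ge m^{3/2}\gamma/8\ge D\sqrt{Hn/N}/91$.
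\end{proof}

\section{Conclusion}\label{sec:conc}

With a log loss projection, the standard deviation of the reward to go has guarantees of the same form as the value function. There is a unique fixed point, its error is linear in that of the features, and TD methods reach this accuracy at rate $N^{-1/2}$.

Several questions remain. We do not know whether the dependence on $\kappa$ is optimal for small $\lambda$, and for $\lambda=0$ we have assumed $\zeta_0>0$. Theorem~\ref{th:moment} loses logarithmic factors and imposes constraints at every state, so an online version would be useful. Finally, the estimate $\hat\sigma$ could serve as the critic in an actor-critic method for $J-c\sigma$, which we have not analyzed.

\section*{References}
\begingroup\small\parindent0pt\parskip2pt
Ayoub, A., Wang, K., Liu, V., Robertson, S., McInerney, J., Liang, D., Kallus, N., Szepesv\'ari, C. (2024). Switching the loss reduces the cost in batch reinforcement learning. ICML.

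Bertsekas, D. (2012). \emph{Dynamic Programming and Optimal Control}, Vol.\ II. Athena Scientific.

Boyan, J. (2002). Technical update: Least-squares temporal difference learning. \emph{Machine Learning} 49.

Brezis, H., Oswald, L. (1986). Remarks on sublinear elliptic equations. \emph{Nonlinear Analysis} 10.

Burkholder, D. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158.

Csisz\'ar, I., Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1.

Foster, D., Krishnamurthy, A. (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS.

Morimura, T., Sugiyama, M., Kashima, H., Hachiya, H., Tanaka, T. (2010). Parametric return density estimation for reinforcement learning. UAI; arXiv:1203.3497.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. Preprint.

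Peng, Y., Jin, K., Zhang, L., Zhang, Z. (2025). A finite sample analysis of distributional TD learning with linear function approximation. arXiv:2502.14172.

Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Sangadi, T., Prashanth, L. A., Jagannathan, K. (2024). A finite-sample analysis of an actor-critic algorithm for mean-variance optimization in a discounted MDP. arXiv:2406.07892.

Sherstan, C., Bennett, B., Young, K., Ashley, D., White, A., White, M., Sutton, R. (2018). Directly estimating the variance of the $\lambda$-return using temporal-difference methods. arXiv:1801.08287.

Sobel, M. (1982). The variance of discounted Markov decision processes. \emph{J. Applied Probability} 19.

Tamar, A., Di Castro, D., Mannor, S. (2013). Policy evaluation with variance related risk criteria in Markov decision processes. arXiv:1301.0104.

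Tamar, A., Di Castro, D., Mannor, S. (2016). Learning the variance of the reward-to-go. \emph{JMLR} 17(13).

Tamar, A., Toulis, P., Mannor, S., Airoldi, E. (2014). Implicit temporal differences. Preprint.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12.

Tsitsiklis, J., Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans.\ Automatic Control} 42.

van der Laan, L., Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
\par\endgroup

\newpage
\appendix
\noindent\textbf{\large Supplementary Material}

\section{Two References for Lemma~\ref{lem:path}}\label{app:ref}

\paragraph{The fixed point reference.}
Take $z'=\tilde z$ and $a'=a_{\tilde z}$, so that $\chi=0$. Let $d(x)$ be as in \eqref{eq:opt} for $\tilde\sigma=\Pi_+T_\sigma\tilde z$. If $\tilde\sigma(x)>0$, set $d'=(|a'|^2-\tilde\sigma(x)^2)/(2\tilde\sigma(x))$. Otherwise $a'=0$ almost surely, and we set $d'=d(x)$. In both cases $\E_xd'=d(x)$. By \eqref{eq:fixed} and \eqref{eq:opt}, $\av{G_u}=0$ for all $u\in S$.

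\paragraph{The best approximation reference.}
Take $z'=(J^\circ,\sigma^\circ)$. Let $\theta=\min(1,\sigma^\circ/\sigma)$, with $\theta=1$ where $\sigma=0$. Set
\[
a'=\theta(x)a^*,\qquad d'=\frac{|a'|^2-\sigma^\circ(x)^2}{2\sigma^\circ(x)} .
\]
Where $\sigma^\circ(x)=0$ we have $a'=0$ almost surely, and we set $d'=0$. The factor $\theta$ is what keeps the moments of $d'$ bounded near zeros of $\sigma^\circ$.

Since $\E_x|a'|^2=\min(\sigma,\sigma^\circ)(x)^2$, the mean $\bar d(x)=\E_xd'$ satisfies $|\bar d|\le|\sigma^\circ-\sigma|$. By \eqref{eq:tele}, $\av{(\delta_{J^\circ}-\delta_J)^2}\le4\eps_J^2$. Also $\chi=(a_{z'}-a^*)+(1-\theta(x))a^*$, and $(1-\theta)\sigma\le|\sigma^\circ-\sigma|$. Hence
\begin{equation}\label{eq:bias}
\av{(\delta_{J^\circ}-\delta_J)^2+\bar d(x)^2}\le4\eps^2,\qquad \av{|\chi|^2}\le(2\eps+\eps)^2=9\eps^2 .
\end{equation}

Next we bound the variance of $d'$. Under $\E_x$, the quantity $B-J(x)$ is the sum of the martingale differences $I_t=J(x_{t+1})-\E[J(x_{t+1})\mid x_t]$, and $|I_t|\le2D$. Therefore
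\[
\E_x\Big(\sum_t I_t^2\Big)^2=\E_x\sum_t I_t^2\big(I_t^2+2V(x_{t+1})\big)\le6D^2V(x).
\]
Burkholder's (1988) inequality states that $\E(\sum I_t)^4\le81\,\E(\sum I_t^2)^2$. By \eqref{eq:bellman} and Jensen's inequality, $\E_x|a^*|^4\le486D^2V(x)$. Since $\theta\le1$ and $\theta\sigma\le\sigma^\circ$, for $\sigma^\circ(x)>0$ we obtain
\begin{equation}\label{eq:var}
\mathrm{Var}_x(d')\le\frac{\theta(x)^4\,\E_x|a^*|^4}{4\sigma^\circ(x)^2}\le122D^2 .
\end{equation}
The variance is zero when $\sigma^\circ(x)=0$. Also $\E_x\delta_J^2\le V(x)\le D^2$.

Let $G_u^0=g(x)\delta_J+h(x)(d'-\bar d(x))$, so that $\av{G^0_u}=0$. By \eqref{eq:tele}, $\av{|\Delta_u|^2}_N\le4\av{|u(x)|^2}_N$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rem}
\big|\av{G_u-G^0_u}_N\big|\le U\av{|u(x)|^2}_N^{1/2},\qquad
U=\av{(\delta_{J^\circ}-\delta_J)^2+\bar d(x)^2}_N^{1/2}+2\av{|\chi|^2}_N^{1/2}.
\end{equation}
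By \eqref{eq:bias}, $\E U\le8\eps$. The same computation with $\av\cdot$ in place of $\av\cdot_N$ gives $|\av{G_u}|\le8\eps\|u\|_q$.

\section{Proof of Theorem~\ref{th:lstd}}\label{app:lstd}

\paragraph{Existence.}
On $\G$, the expression $\av{|u(x)|^2}_N^{1/2}$ is a norm on $S$, and
\[
\av{|u(y)|^2}_N\le\Big(1-\frac1{4\kappa}\Big)\av{|u(x)|^2}_N .
\]
Lemma~\ref{lem:proj} and the first paragraph of the proof of Theorem~\ref{th:fixed} therefore apply to the empirical measure of the transitions. They show that $\hat J$ is uniquely defined, and that \eqref{eq:iter} is a contraction with modulus $(1-1/(4\kappa))^{1/2}$. As in \eqref{eq:opt}, its fixed points are exactly the solutions $\hat\sigma$ of \eqref{eq:lstd}.

\paragraph{A basic inequality.}
Fix a reference. Apply Lemma~\ref{lem:path} with $z=\hat z$ and $\eta=0$, and average over the trajectories. The left side vanishes by \eqref{eq:lstd}. Write $R=\|\hat z-z'\|_q$ and $\Lambda=\sup\{\av{G_u}_N:u\in S,\ \|u\|_q\le1\}$. On $\G$ we get $R^2/(2\kappa)\le2\Lambda R+\av{|\chi|^2}_N$, so
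\begin{equation}\label{eq:basic}
R\le4\kappa\Lambda+\sqrt{2\kappa\av{|\chi|^2}_N}.
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:tele} and the strong law of large numbers, $\G$ holds for all large $N$. For the fixed point reference, $\chi=0$, and the strong law applied to a basis of $S$ gives $\Lambda\to0$. Now use \eqref{eq:basic}.

\paragraph{Part (b): the probability of $\G$.}
We use the matrix Chernoff bounds (Tropp, 2012, Theorem 1.1) in the following form. Let $A$ be a sum of independent positive semidefinite $l\times l$ matrices of norm at most $b$, with $m_-I\preceq\E A\preceq m_+I$. Then
\[
P\big(\lambda_{\min}(A)\le\tfrac23m_-\big)\le le^{-m_-/(18b)},\qquad P\big(\lambda_{\max}(A)\ge2m_+\big)\le l(e/4)^{m_+/b}.
\]
In an orthonormal basis of $S$, consider the quadratic forms $\av{|u(x)|^2-|u(y)|^2}_11_{\tau\le H}$ and $\av{|u(x)|^2}_11_{\tau\le H}$. By \eqref{eq:tele}, both are positive semidefinite with norm at most $KH$. The mean of the second is at most $I$. The mean of the first has eigenvalues at least
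\[
1/\kappa-K\E[\tau1_{\tau>H}]\ge1/\kappa-KH/N\ge3/(4\kappa).
\]
So each truncated version of the two conditions in $\G$ fails with probability at most $le^{-N/(24\kappa KH)}\le\alpha/2$. The probability that some trajectory is longer than $H$ is at most $\alpha$. Hence $P(\G)\ge1-2\alpha$.

\paragraph{Part (b): the error.}
Use the best approximation reference. Let $u_1,\dots,u_l$ be an orthonormal basis of $S$ whose members have the form $(g,0)$ or $(0,h)$. For one trajectory, put
\[
Z=\big(\av{G^0_{u_i}}_1\big)_{i\le l},\qquad W=\sum_i\av{(G^0_{u_i})^2}_1 .
\]
Then $\E Z=0$ and $|Z|^2\le\tau W$, and \eqref{eq:var} gives $\E W\le122\,lD^2$. Moreover
\[
\E\big[|Z|^21_{\tau\le H}\big]\le H\,\E W,\qquad
\E\big[|Z|1_{\tau>H}\big]\le\sqrt{\E[\tau1_{\tau>H}]\,\E W}\le\sqrt{H\,\E W/N}.
\]
Center these two parts of $Z$ separately. The sample mean $\bar Z$ then satisfies
\[
\E|\bar Z|\le3\sqrt{H\,\E W/N}\le34D\sqrt{Hl/N}.
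\]
On $\G$, \eqref{eq:rem} gives $\Lambda\le|\bar Z|+\sqrt2\,U$. By \eqref{eq:basic}, \eqref{eq:bias} and $\|z'-z^*\|_q=\eps$,
\[
\E\big[\|\hat z-z^*\|_q1_\G\big]\le136\kappa D\sqrt{Hl/N}+\big(32\sqrt2\,\kappa+3\sqrt{2\kappa}+1\big)\eps .
\]
The last coefficient is at most $51\kappa$. \qed

\paragraph{The value estimate alone.}
Suppose $J\in S_J$, and let $g=\hat J-J$. The equation $\av{g(x)\delta_{\hat J}}_N=0$ gives $\av{g(x)^2-g(y)^2}_N\le2\av{g(x)\delta_J}_N$. The argument above, with $S$ replaced by $S_J\times\{0\}$, then bounds $\E[\|\hat J-J\|_q1_\G]$ by $136\kappa D\sqrt{Hl_J/N}$ under the conditions of part (b).

\section{Proof of Theorem~\ref{th:td}}\label{app:td}

Fix a reference with weights $w'$. Let $u=z_k-z'$ and $\eta=\xi_k\tau$. By the Cauchy--Schwarz inequality,
\[
|w_{k+1}-w'|^2\le|w_k-w'|^2+\xi_k\sum_{t<\tau}\big[2g(x_t)\delta_t+2h(x_t)d_t+\eta d_t^2+\eta\delta_t^2\big],
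\]
where $d_t=d_\eta(s_k(x_t),Y_t)$. By Jensen's inequality and \eqref{eq:tele}, $\sum_t\delta_t^2\le\av{2\delta_{j'}^2+8g(x)^2}_1$. Apply Lemma~\ref{lem:path} and take the expectation $\E_k$ given the earlier trajectories:
\begin{equation}\label{eq:drift}
\begin{split}
\E_k|w_{k+1}-w'|^2\le{}&|w_k-w'|^2+\xi_k\big(-\|u\|_q^2/\kappa+2\av{G_u}+\av{|\chi|^2}\big)\\
&+\xi_k^2\,\E_k\Big[\tau\av{2\delta_{j'}^2+2d'^2+8|u(x)|^2}_1\Big].
\end{split}
\end{equation}

\paragraph{Part (a).}
Use the fixed point reference and write $A_k=|w_k-w'|^2$. All moments of $\tau$ are finite, so for some finite $b$, \eqref{eq:drift} gives
\[
\E_kA_{k+1}\le(1+b\xi_k^2)A_k-\xi_k\mu A_k/\kappa+b\xi_k^2 .
\]
Since $\sum\xi_k^2<\infty$, the almost supermartingale theorem of Robbins and Siegmund (1971) shows that, almost surely, $A_k$ converges and $\sum\xi_kA_k<\infty$. As $\sum\xi_k=\infty$, the limit is zero.

\paragraph{Part (b).}
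Use the best approximation reference. By \eqref{eq:bias}, \eqref{eq:var} and $\sum_xq(x)\le H$,
\[
\av{\delta_{J^\circ}^2+d'^2}\le124HD^2+8\eps^2,\qquad
2\av{G_u}\le16\eps\|u\|_q\le\frac{\|u\|_q^2}{4\kappa}+256\kappa\eps^2 .
\]
Now write $A_k=\E|w_k-w^\circ|^2$ and $R_k=\E\|z_k-z'\|_q^2$, so that $R_k\ge\mu A_k$. Since $\xi_k\le1/(32\kappa H)$, inequality \eqref{eq:drift} gives
\[
A_{k+1}\le A_k-\frac{\xi_k}{4\kappa}(R_k+\mu A_k)+266\,\xi_k\kappa\eps^2+248\,\xi_k^2H^2D^2 .
\]
With $m=k+k_0$, this rearranges to
\[
R_k\le\frac\mu2\big[(m-2)A_k-mA_{k+1}\big]+C\kappa^2\eps^2+\frac{C\kappa^2H^2D^2}{\mu m}.
\]
We have $\mu\le H$, so $k_0\ge256$. Multiply by $m-1$ and sum over $k<N$. The first term telescopes to at most $\mu k_0^2A_0/2$, and the weights sum to at least $N^2/2$. Jensen's inequality and $\|z'-z^*\|_q=\eps$ complete the proof. \qed

\section{Proof of Theorem~\ref{th:moment}}\label{app:moment}

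For $a\ge0$ and $b>0$ let $\kl(a,b)=a\log(a/b)-a+b$, and set $\kl(0,0)=0$. This function is subadditive by the log-sum inequality. It also satisfies
\begin{equation}\label{eq:kl}
\begin{gathered}
(\sqrt a-\sqrt b)^2\le\kl(a,b)\le C\big(1+\log_+\tfrac ab\big)(\sqrt a-\sqrt b)^2,\\
a\log^2\tfrac ab\le C\big(1+\log_+\tfrac ab\big)\kl(a,b).
\end{gathered}
\end{equation}
The first inequality follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$. In each of the other two, the ratio of the two sides is a continuous function of $a/b$ with finite limits at $0$, $1$ and $\infty$.

\paragraph{One iteration.}
Let $v^\circ\in\V$ attain the minimum in the theorem, and put $Y^*=|a^*|^2\le4H^2$. Define $\K(v)=\av{\kl(V(x),v(x))}$ and
\[
F_1(v)=\kl(Y^*,v(x))-\kl(Y^*,v^\circ(x)),\quad F_2(v)=\kl(V(y),v(y)),\quad F_3=\kl(\delta_J^2,\delta_{\hat J}^2+\omega).
\]
Since $F_1$ is affine in $Y^*$, we have $\av{F_1(v)}=\K(v)-\K(v^\circ)$. By \eqref{eq:tele}, $\av{F_2(v)}\le\beta^2\K(v)$.

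For positive numbers $v,v^\circ,Y$, direct expansion gives
\[
(v-v^\circ)(1-Y/v)=\kl(Y^*,v)-\kl(Y^*,v^\circ)-\kl(Y^*,Y)+\kl(Y^*,v^\circ Y/v).
\]
This identity underlies the four point property of Csisz\'ar and Tusn\'ady (1984). Apply it with $v=v_{i+1}(x)$, $v^\circ=v^\circ(x)$ and $Y=\delta_{\hat J}^2+\omega+v_i(y)$. By the optimality of $v_{i+1}$ over the convex set $\V$, the empirical average of the left side is at most zero. The last term is nonnegative, and $\kl(Y^*,Y)\le F_2(v_i)+F_3$. Thus
\begin{equation}\label{eq:four}
\av{F_1(v_{i+1})}_N\le\av{F_2(v_i)}_N+\av{F_3}_N .
\end{equation}

\paragraph{Concentration.}
Let $b=CH^2\log N$, with $C$ large enough. By \eqref{eq:kl}, the three integrands are at most $b$ in absolute value. As $F_2$ and $F_3$ are nonnegative, $\av{F^2}\le b\av F$ for each of them. Further,
\[
F_1(v)=v(x)-v^\circ(x)+Y^*\log\frac{v^\circ(x)}{v(x)},\qquad \E_x(Y^*)^2\le4H^2V(x).
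\]
We have $(v-v^\circ)^2\le20H^2(\sqrt v-\sqrt{v^\circ})^2$ and $V\log^2(v^\circ/v)\le2V\log^2(V/v)+2V\log^2(V/v^\circ)$. So \eqref{eq:kl} gives $\av{F_1(v)^2}\le b(\K(v)+\K(v^\circ))$.

If $|F|\le b$ and $\av{F^2}\le bm$, then $|\av F_1|\le Hb$ and $\E\av F_1^2\le Hbm$. Let $t=1/(4\kappa)$. Bernstein's inequality gives, with probability at least $1-2e^{-p}$,
\[
|\av F_N-\av F|\le tm+\frac{CHbp}{tN}.
\]
By a volume bound, $\V$ has a net in the supremum norm of mesh $H^2/N^2$ and size at most $(1+10N^2)^{l_V}$. The functions $F_1(v)$, $F_2(v)$ and $\kl(V,v)$ are $4N$-Lipschitz in $v$ on $\V$. Passing to a net point therefore changes each average by at most $4H^3/N$.

Put $\Gamma=C\kappa Hb\,(l_V\log N+\log(1/\alpha))/N$. By a union bound, with probability at least $1-\alpha$ every $v\in\V$ satisfies
\begin{gather*}
\av{F_1(v)}_N\ge(1-t)\K(v)-2\K(v^\circ)-\Gamma,\\
\av{F_2(v)}_N\le(1-3t)\K(v)+\Gamma,\qquad \av{F_3}_N\le2\av{F_3}+\Gamma .
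\end{gather*}
The second bound uses $\beta^2=1-4t$.

\paragraph{Conclusion.}
Insert these bounds in \eqref{eq:four} and iterate. Since $(1-3t)/(1-t)\le1-2t$,
\[
\K(v_i)\le(1-2t)^iHb+2\kappa\big(2\K(v^\circ)+2\av{F_3}+3\Gamma\big).
\]
For $i\ge2\kappa\log N$, the first term is at most $Hb/N$. By \eqref{eq:kl} and \eqref{eq:tele},
\begin{gather*}
\K(v^\circ)\le C\log N\,\|\sqrt{v^\circ}-\sigma\|_q^2,\\
\av{F_3}\le C\log N\av{(\delta_J-\delta_{\hat J})^2+\omega}\le C\log N\big(4\|\hat J-J\|_q^2+H^3/N\big).
\end{gather*}
The theorem follows from $\|\sqrt{v_i}-\sigma\|_q^2\le\K(v_i)$. \qed

\end{document}
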